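# Rate Profiles for Near-Optimal Planning of Synchronous DNN Training Pipelines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A synchronous pipeline planner partitions a DNN into stages, replicates and places the stages on $V$ GPUs, and schedules $M$ microbatches over them. Luo et al. gave a polynomial-time planner with approximation ratio $(2+\frac{4V-4}{M})(1+\Phi)$ for the per-iteration training time, where $\Phi$ measures network heterogeneity. This ratio is never below 2, and it is unbounded even when all links are identical. This paper gives a polynomial-time planner with ratio $(1+\varepsilon+\min\{\frac13,\frac{2V-2}{M}\})\rho$, where $\rho$ is the largest bandwidth divided by the smallest. On a uniform network, it is a $(\frac43+\varepsilon)$-approximation for all $V$ and $M$. A second guarantee, in terms of $\Phi$, improves the earlier ratio on every instance. We also prove that any constant ratio below $\rho$ is NP-hard to achieve. The approximation threshold is therefore exactly $\rho$ when $M$ is fixed or $M\ge V^2$.

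## I. Introduction

Pipeline parallelism trains a large DNN by placing consecutive groups of layers on different GPUs and streaming microbatches through them. In synchronous training, an iteration ends only after every microbatch has returned and every replicated stage has synchronized its gradients. Its length depends jointly on the partition, the replication, the device mapping and the execution order.

Luo et al. [1] formulated this joint problem for arbitrary inter-GPU bandwidths. Their main theorem bounds the approximation ratio of their planner, SPP, by

$$R_{SPP}=\Big(2+\frac{4V-4}{M}\Big)(1+\Phi),$$

with $\Phi\ge 0$ defined in Sec. III. Three difficulties stand in the way of a much better ratio.

*First*, neither standard execution order is always good. Running all forward passes first can lose a factor approaching 2 when the forward and backward bottlenecks are different stages. Alternating the two directions at a common rate can lose as much when a late stage has a long AllReduce.

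*Second*, the maximum load is a weak lower bound for a deep pipeline. A useful relaxation must also account for filling and draining the pipeline.

*Third*, there are exponentially many partitions. The relaxation must be compact enough to be optimized together with the partition.

We address these difficulties with *rate profiles*, in which the forward and backward rates vary over time and from stage to stage. Our contributions are as follows.

▷ We design a scheduler that turns a rate profile into a non-preemptive schedule. The relative loss is at most about $1/3$, however deep the pipeline is.

▷ We show that lower convex envelopes turn any schedule into a rate profile with almost the same length and a constant number of slopes per stage. Dynamic programming can then optimize the partition, the replication and the profile together.

▷ Our complete rate-profile planner, *RPP*, has approximation ratio at most

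$$\min\Big\{\Big(1+\varepsilon+\min\Big\{\frac13,\frac{2V-2}{M}\Big\}\Big)\rho,\ \ \Big(1+\varepsilon+\frac{2V-2}{M}\Big)\big(1+\max\{\Phi,\sqrt\Phi\}\big)\Big\}.$$

▷ We prove that, unless P = NP, the factor $\rho$ is necessary and no ratio depending on $\Phi$ alone is achievable.

## II. Background and Related Work

**Pipeline Planning.** GPipe [2] runs all forward passes before any backward pass. PipeDream [3] introduced the one-forward-one-backward (1F1B) order and selects stages and replicas by dynamic programming. DAPPLE [4], Alpa [5] and, more recently, NEST [6] and Poseidon [7] optimize a cost model for a prescribed kind of schedule. SPP [1] is the closest work. To our knowledge, it has the best previous guarantee against the optimum over all plans and all schedules. We keep its model, its stage-by-stage form of dynamic programming, and its idea of comparing with a uniform network.

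**Complexity.** Beaumont et al. [8] study the complexity of pipelined training under memory constraints. Benoit et al. [9] prove hardness for mapping a chain onto a heterogeneous platform. Ganian et al. [10] give a 5-approximation for the different problem of split learning with clients and helpers.

**Fluid Relaxations.** Rounding a fluid solution is an established technique for job shops [11], [12]. Bertsimas and Sethuraman [12] bound the makespan by the maximum load plus a term proportional to the route length times the longest operation. This is asymptotically optimal for a fixed plan without AllReduce, but the additive term grows with the pipeline depth. The single-queue delay bound in our Lemma 2 is Cruz's argument [13], and restoring the spacing of a stream at each hop follows rate-controlled service [14]. The new ingredients are the profile relaxation, its compression by convex envelopes, and a rounding loss that is independent of depth.

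## III. System Model

### A. DNN and Interconnect

We use the model of [1]. The DNN is a chain of $L$ layers. Layer $l$ takes time $p_l^f>0$ forward and $p_l^b>0$ backward per microbatch, and has parameter size $\alpha_l\ge0$. Between layers $l$ and $l+1$, a microbatch sends data of size $d_l^f>0$ forward and $d_l^b>0$ backward.

There are $V\ge2$ identical GPUs. Each pair is joined by a link of positive bandwidth, and the extreme bandwidths are $b_{min}$ and $b_{max}$. All data are rational. Define

$$p_{max}=\max_l(p^f_l+p^b_l),\qquad d_{max}=\max_l(d^f_l+d^b_l),\qquad \Gamma=\frac1V\sum_l(p^f_l+p^b_l),$$

$$\rho=\frac{b_{max}}{b_{min}},\qquad \chi=\frac{\max\{p_{max},\,d_{max}/b_{max}\}}{\Gamma},\qquad \Phi=\chi(\rho-1).$$

This $\Phi$ equals the one in [1].

### B. Plans and Schedules

***1) Partition, replication and mapping.*** A *plan* divides the layers into intervals, called stages, and partitions the GPUs into nonempty groups, one per stage. Consecutive stages are joined by a channel. We call stages and channels *resources*, and number them $1,\dots,K$ along the pipeline, so $K\le2V-1$.

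Resource $i$ has a forward time $f_i$, a backward time $g_i$ and an AllReduce time $A_i$.

- For a stage $s$ on $r$ GPUs whose slowest internal link has bandwidth $b$,
$$f_i=\frac1r\sum_{l\in s}p^f_l,\qquad g_i=\frac1r\sum_{l\in s}p^b_l,\qquad A_i=\frac{2(r-1)}{rb}\sum_{l\in s}\alpha_l,$$
with $A_i=0$ if $r=1$.
- For a channel after layer $l$, between groups of sizes $r$ and $r'$ whose slowest connecting link has bandwidth $b$,
$$f_i=\frac{d_l^f}{rr'b},\qquad g_i=\frac{d^b_l}{rr'b},\qquad A_i=0.$$

Write $\tau_i=f_i+g_i$, $F_i=\sum_{j\le i}f_j$, $G_i=\sum_{j\le i}g_j$ and $z_i=F_i+G_i$.

***2) Execution scheduling.*** Each microbatch performs forward operations on resources $1,\dots,K$ and then backward operations on $K,\dots,1$. Operations are not interrupted. As in the scheduler and the load bound of [1], each stage and each channel performs one operation at a time.

The *makespan* is the maximum over $i$ of $A_i$ plus the completion time of the last backward operation on resource $i$. Let $T^*$ be its minimum over all plans and schedules. Every plan has a stage with $\tau_i\ge\Gamma$, so

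$$T^*\ge M\Gamma.\tag{1}$$

A schedule remains feasible if durations are decreased and start times are kept.

It is convenient to measure forward operations from time 0 and backward operations from a horizon $T$. On resource $i$, define sequences $x_i,y_i$ on $\{1,\dots,M\}$ as follows:

- the $m$-th forward operation starts at $F_{i-1}+x_i(m)$;
- the $n$-th backward operation *counted from the last* ends at $T-G_{i-1}-y_i(n)$.

Backward operations are always indexed in this reverse order. For $m\ge2$, write $\Delta x(m)=x(m)-x(m-1)$.

**Lemma 1.** *A plan has a schedule of makespan at most $T$ if and only if there are sequences satisfying the following for all admissible indices:*

- **(C1)** $0\le x_1\le\dots\le x_K$ *and* $0\le y_1\le\dots\le y_K$ *pointwise;*
- **(C2)** $x_K(m)+y_K(M+1-m)\le T-z_K$;
- **(C3)** $y_i(1)\ge A_i-G_{i-1}$;
- **(C4)** $\Delta x_i(m)\ge f_i$ *and* $\Delta y_i(n)\ge g_i$;
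- **(C5)** $x_i(m)+y_i(n)\le T-z_i$ *or* $x_i(m)+y_i(n)\ge T-z_{i-1}$.

*Proof.* When the $m$-th operation of any step of the route starts, at least $m$ operations of the previous step have ended. Microbatches are identical, so we may relabel them to pass every step in the same order.

After substituting the definitions, (C1) and (C2) become the nonnegativity and precedence constraints. Condition (C3) says that resource $i$ finishes by $T$, including its AllReduce. Condition (C4) says that operations of the same direction do not overlap. The first alternative in (C5) says that forward operation $m$ ends before backward operation $n$ starts. The second says that backward operation $n$ ends before forward operation $m$ starts. ∎

## IV. Pipeline Planning Algorithms

We first schedule a given plan from a given profile, and then show how to find the plan and the profile.

### A. Execution Scheduler

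A *rate profile* with horizon $T$ is a family of sequences satisfying (C1)–(C4) and the following two conditions, which replace (C5):

- **(R1)** $M\tau_i+A_i\le T$.
- **(R2)** If $m,n\ge2$ and $x_i(m)+y_i(n)>T-z_i$, then
$$\frac{f_i}{\Delta x_i(m)}+\frac{g_i}{\Delta y_i(n)}\le1.$$

Operations may collide in a profile, provided that their combined rate fits the resource.

The scheduler resolves collisions on a suffix of the resources by allowing each of them a small extra delay. These delays postpone the return of the backward stream. Once they are large enough, the earlier resources have no collisions left to resolve.

**Algorithm 1: Profile Scheduler (PS)**

*Input:* a plan and a rate profile $(x_i,y_i)$ with horizon $T$.

1. Put $\Theta=T-z_K$ and $\lambda_k=z_K-z_k$. Put $W_1=\lambda_1$, and $W_k=\max\{\lambda_k,\Theta-\lambda_k\}$ for $2\le k\le K$.
2. Choose $k$ minimizing $W_k$, and set $T'=T+W_k$. The output is described by sequences $x_i',y_i'$ with horizon $T'$.
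3. On resource 1, set $x'_1(m)=(m-1)f_1$ and $y'_1(n)=A_1+(n-1)g_1$.
4. On resources $2\le i\le k$, set $x'_i=x_i$ and $y'_i=y_i$.
5. On each resource $i>k$, put $\bar x=x_i+G_{i-1}-G_k$ and $\bar y=y_i+F_{i-1}-F_k$. Release forward operation $m$ and backward operation $n$ at the respective times
$$\sigma(m)=F_{i-1}+\bar x(m),\qquad \sigma'(n)=T'-G_{i-1}-\bar y(n)-\tau_i.$$
Serve the operations in order of release, never idling while one is waiting. This defines $x_i'$ and $y_i'$.

**Lemma 2.** *PS returns a feasible schedule of makespan at most*

$$\Big(1+\min\Big\{\frac13+\frac1{3M},\ \frac{K-1}{M}\Big\}\Big)T.$$

*Proof.* We bound the queueing delay, verify feasibility, and bound $W_k$.

▷ **Step 1: on a resource $i>k$, every operation ends within $\tau_i$ of its release.**

For each $m\ge2$, spread mass $f_i$ uniformly over $(\sigma(m-1),\sigma(m))$. For each $n\ge2$, spread mass $g_i$ uniformly over $(\sigma'(n),\sigma'(n-1))$. The densities are $f_i/\Delta x_i(m)$ and $g_i/\Delta y_i(n)$, and each is at most 1 by (C4).

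If a forward interval meets a backward interval, then $\sigma(m)>\sigma'(n)$. This gives

$$x_i(m)+y_i(n)>T-z_i+W_k-(z_{i-1}-z_k)\ge T-z_i,$$

because $W_k\ge\lambda_k\ge z_{i-1}-z_k$. By (R2), the total density is therefore at most 1 everywhere.

Consider the operations released in an interval $[s,t]$. Apart from at most one in each direction, all have their mass inside $[s,t]$. Their total duration is thus at most $t-s+\tau_i$.

Now take an operation released at $t$, and let $s\le t$ be the start of the busy period in which it is served. It and all operations before it in this period were released in $[s,t]$. Hence it ends by $s+(t-s+\tau_i)=t+\tau_i$.

▷ **Step 2: the output satisfies (C1)–(C5) with horizon $T'$.**

For $i>k$, Step 1 gives $\bar x\le x_i'\le\bar x+g_i$ and $\bar y\le y_i'\le\bar y+f_i$. Equivalently,

$$x_i+G_{i-1}-G_k\le x'_i\le x_i+G_i-G_k,\qquad y_i+F_{i-1}-F_k\le y'_i\le y_i+F_i-F_k.$$

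Also $x_1'\le x_1$ and $y'_1\le y_1$, by (C1), (C3) and (C4) for the profile. Together these inequalities give (C1). They also show that the left side of (C2) grows by at most $\lambda_k\le W_k$, so (C2) holds.

Condition (C3) holds because $y'_1(1)=A_1$ and $y'_i\ge y_i$ for $i\ge2$. Condition (C4) holds by construction.

For (C5), there are three cases.

- If $i>k$, the operations are served one at a time.
- If $i=1$, then (R1) gives $x_1'(m)+y_1'(n)\le(M-1)\tau_1+A_1\le T'-z_1$.
- If $2\le i\le k$, note that all entries of the profile lie in $[0,\Theta]$ by (C1) and (C2). Therefore
$$x'_i(m)+y'_i(n)\le2\Theta\le\Theta+\lambda_k+W_k=T'-z_k\le T'-z_i.$$

By Lemma 1, the schedule is feasible and has makespan at most $T'$.

▷ **Step 3: bounding $W=\min_kW_k$.**

By (R1), every $\tau_i\le T/M$. Hence $W\le\lambda_1\le(K-1)T/M$. Also $W\le\lambda_1\le z_K$.

We next show that $W\le\Theta/2+T/(2M)$. This is clear if $\lambda_1$ is at most that value. Otherwise, $\lambda_k$ decreases to $\lambda_K=0$ in steps of at most $T/M$, so some $k\ge2$ has $|\lambda_k-\Theta/2|\le T/(2M)$. For this $k$ we have $W_k=\Theta/2+|\lambda_k-\Theta/2|$, which proves the claim.

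A weighted average of the last two bounds gives

$$W\le\frac13z_K+\frac23\Big(\frac\Theta2+\frac{T}{2M}\Big)=\frac T3+\frac{T}{3M}.\qquad∎$$

### B. DNN Partition and Device Mapping

***1) From schedules to compact profiles.*** The gaps between successive operations in a schedule need not satisfy (R2). The slopes of supporting lines do satisfy the corresponding inequality.

**Lemma 3.** *Let $x=x_i$ and $y=y_i$ come from a feasible schedule with horizon $T$, and let $u,w>0$. Let $m^*$ minimize $x(m)-um$, and let $n^*$ minimize $y(n)-wn$. If $x(m^*)+y(n^*)>T-z_i$, then $f_i/u+g_i/w\le1$.*

*Proof.* Put $h=x(m^*)+y(n^*)-(T-z_i)>0$. By (C5), backward operation $n^*$ precedes forward operation $m^*$. The interval $I$ from the start of the former to the end of the latter has length exactly $h$.

Let $m_0$ be the last forward operation that precedes backward operation $n^*$. It exists, because the first forward operation precedes all backward operations. We have $m_0<m^*$ and $x(m_0)+y(n^*)\le T-z_i$. By the choice of $m^*$,

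$$h\le x(m^*)-x(m_0)\le u(m^*-m_0).$$

Forward operations $m_0+1,\dots,m^*$ all lie in $I$, so $I$ contains at least $h/u$ forward operations.

Likewise, let $n_0$ be the largest index of a backward operation that follows forward operation $m^*$. It exists, because backward operation 1 follows all forward operations. Then $n_0<n^*$ and

$$h\le y(n^*)-y(n_0)\le w(n^*-n_0).$$

Backward operations $n_0+1,\dots,n^*$ all lie in $I$, so $I$ contains at least $h/w$ backward operations.

All these operations are disjoint, and therefore $hf_i/u+hg_i/w\le h$. ∎

Let $q$ and $\eta$ be positive integers, and put $T=qM\eta$ and $J=q^2+q$. Let $\mathcal X$ be the family of sequences

$$m\mapsto\max_{0\le j\le J}\{c_j+(j+2)\eta(m-1)\},\qquad c_0,\dots,c_J\in\mathbb Z\cap[-JT,T].$$

**Lemma 4.** *Suppose that a plan has integer durations and a schedule with integer start times and makespan at most $T=qM\eta$. Then it has a rate profile with horizon $\hat T=(1+4/q)T$ whose sequences all belong to $\mathcal X$.*

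*Proof.* For each sequence $x$ of the schedule, in either direction, define

$$c_j=\min_m\{x(m)-j\eta(m-1)\},\qquad x^\circ(m)=\max_{0\le j\le J}\{c_j+j\eta(m-1)\},$$

$$\hat x(m)=x^\circ(m)+2\eta(m-1).$$

Since $x$ takes integer values in $[0,T]$, we have $\hat x\in\mathcal X$. The sequence $x^\circ$ is convex, has increments in $[0,J\eta]$, and satisfies $x(1)\le x^\circ\le x$. The map $x\mapsto\hat x$ preserves pointwise order.

These facts give (C1) and (C3) for the new sequences. The left side of (C2) grows by at most $2\eta(M-1)$, while $\hat T-T=4\eta M$, so (C2) holds.

The last operation on each resource is a backward operation, so the schedule satisfies $M\tau_i+A_i\le T$. This gives (R1), and also $f_i,g_i\le q\eta$.

It remains to prove (C4) and (R2). Fix $x=x_i$ and $m\ge2$.

▷ **Case 1:** $\Delta x^\circ(m)=J\eta$. Then

$$\frac{f_i}{\Delta\hat x(m)}\le\frac{q}{J+2}\le\frac1{q+1}.$$

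▷ **Case 2:** $\Delta x^\circ(m)<J\eta$. Let $u=j\eta$ be the least multiple of $\eta$ strictly above $\Delta x^\circ(m)$. Then $1\le j\le J$ and $\Delta\hat x(m)\ge u+\eta$.

Let $m^*$ attain the minimum defining $c_j$. The $j$-th line lies below $x^\circ$, and it equals both $x^\circ$ and $x$ at $m^*$. If $m^*<m$, convexity would give $\Delta x^\circ(m)\ge\Delta x^\circ(m^*+1)\ge u$, a contradiction. Hence $m^*\ge m\ge2$, and

$$x(m^*)=x^\circ(m^*)\ge x^\circ(m)\ge\hat x(m)-2\eta M.\tag{2}$$

By (C4) for the schedule and the choice of $m^*$, we have $f_i\le\Delta x(m^*)\le u$. Therefore

$$\frac{f_i}{\Delta\hat x(m)}\le\frac{f_i}{f_i+\eta}\le\frac q{q+1}.$$

The same two cases apply to $y=y_i$ and $n\ge2$, with a slope $w$ and a minimizer $n^*$ in Case 2. This proves (C4).

If $m$ or $n$ falls in Case 1, the sum in (R2) is at most $\frac1{q+1}+\frac q{q+1}=1$. Suppose that both fall in Case 2 and that $\hat x(m)+\hat y(n)>\hat T-z_i$. Then (2) and its analogue for $y$ give $x(m^*)+y(n^*)>T-z_i$. By Lemma 3,

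$$\frac{f_i}{\Delta\hat x(m)}+\frac{g_i}{\Delta\hat y(n)}\le\frac{f_i}u+\frac{g_i}w\le1.\qquad∎$$

***2) Joint search (JS).*** Suppose that all links have the same bandwidth, and that each $f_i,g_i,A_i$ is rounded up to an integer. JS is given an integer horizon $T$, a finite family $\mathcal Y$ of sequences, and one of two lists of conditions: those of a schedule or those of a rate profile. It searches for a plan together with sequences from $\mathcal Y$ that satisfy the list.

A state $(l,v,r,F,G,x,y)$ describes a prefix of a plan that ends in a stage. The prefix covers $l$ layers, uses $v$ GPUs, and has total forward and backward times $F$ and $G$. Its last stage has $r$ replicas and sequences $x,y\in\mathcal Y$. By (C1) and (C2), only states with $F+G\le T$ are needed.

A transition chooses the last layer $l'>l$ and the replica count $r'\le V-v$ of the next stage. These choices and the state determine the durations of the new channel and the new stage. The transition also chooses a pair of sequences for each of these two resources. Initial states are formed in the same way, without a channel.

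Every condition other than (C2) involves only one resource, its predecessor and the prefix sums, so it can be checked on a transition. A state is accepting if $l=L$, $v=V$ and (C2) holds. Paths from initial to accepting states correspond exactly to the desired solutions. Graph search thus finds a solution, if one exists, with a number of arithmetic operations polynomial in $L,V,M,T$ and $|\mathcal Y|$.

***3) Balanced plan.*** For models with small layers we add one more candidate. It combines greedy cutting, also used in the proof of [1, Lemma 2], with a 1F1B schedule [3].

**Lemma 5.** *If $p_{max}<\Gamma$, one can compute a plan and a schedule of makespan at most $(M+2V-2)C$, where $C=\max\{\Gamma+p_{max},\,d_{max}/b_{min}\}$.*

*Proof.* For $j=1,\dots,V$, end stage $j$ at the first layer where the prefix sum of $p_l^f+p_l^b$ reaches $j\Gamma$. These layers are distinct because $p_{max}<\Gamma$, and the last is layer $L$. Give each stage one GPU. Then $K=2V-1$, every $A_i=0$, and every $\tau_i\le C$.

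Increase each $g_i$ until $\tau_i=C$. Take $T=(M+K-1)C$ and $x_i(m)=y_i(m)=(m-1)C$. Conditions (C1)–(C4) hold by substitution. Each sum $x_i(m)+y_i(n)$ is a multiple of $C$, while $T-z_i$ and $T-z_{i-1}$ are consecutive multiples of $C$. Thus (C5) holds. ∎

### C. Complete Pipeline Planning Algorithm

**Algorithm 2: Rate-Profile Planning (RPP)**

*Input:* an instance and $\varepsilon\in(0,1]$.

1. Put $q=\lceil11/\varepsilon\rceil$, $\eta=4V$, $T=qM\eta$ and $B=M\Gamma$.
2. Treat every link as having bandwidth $b_{min}$. Measure time in units of $\delta=B/(4(q-1)MV)$, and round each $f_i,g_i,A_i$ up to an integer.
3. If $M\le q$, run JS for a schedule with horizon $T$ and $\mathcal Y=\{0,\dots,T\}^M$.
4. If $M>q$, run JS for a rate profile with horizon $\hat T=(1+4/q)T$ and $\mathcal Y=\mathcal X$. Apply PS to the profile if one is found.
5. If JS found nothing, multiply $B$ by $1+1/q$ and return to line 2.
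6. Return the resulting plan and schedule, or those of Lemma 5 if that lemma applies and gives a smaller makespan.

**Theorem 1.** *The makespan $T_{RPP}$ achieved by RPP satisfies both*

$$T_{RPP}\le\Big(1+\varepsilon+\min\Big\{\frac13,\frac{2V-2}M\Big\}\Big)\rho\,T^*\tag{3}$$

*and*

$$T_{RPP}\le\Big(1+\varepsilon+\frac{2V-2}{M}\Big)\big(1+\max\{\Phi,\sqrt\Phi\}\big)T^*.\tag{4}$$

*If $M\le11/\varepsilon$, then also $T_{RPP}\le(1+\varepsilon)\rho\,T^*$.*

*Proof.* Line 2 only increases durations, so the output is feasible on the actual network.

Let $T_0$ be the optimal makespan when every link has bandwidth $b_{min}$. Lowering the bandwidths multiplies each duration by at most $\rho$. Multiplying all start times of an optimal schedule by $\rho$ therefore shows that $T_0\le\rho T^*$. By (1), $T_0\ge M\Gamma$.

We claim that JS succeeds whenever $B\ge T_0$. Take a plan and a schedule attaining $T_0$, and round the durations as in line 2. Keep the order of operations on every resource, and start each operation as early as possible. All start times are now integers.

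The makespan is the length of a longest path in the graph of precedence and resource-order constraints. Such a path contains at most $2MK+1\le4MV$ operations, including a final AllReduce. Each has grown by less than one unit, so the makespan is at most $B/\delta+4MV=T$ units. The claim follows from Lemma 1 if $M\le q$, and from Lemma 4 if $M>q$.

The successful value of $B$ is therefore at most $(1+1/q)T_0$, which gives

$$T\delta=\frac{q}{q-1}B\le\frac{q+1}{q-1}T_0.$$

▷ **Case 1:** $M\le q$. The makespan is at most $T\delta\le(1+\varepsilon)T_0$. This proves (3) in this case, and the last assertion of the theorem.

▷ **Case 2:** $M>q$. Since $q\ge11$,

$$\hat T\delta\le\frac{(q+4)(q+1)}{q(q-1)}T_0\le\Big(1+\frac7q\Big)T_0.$$

Put $\beta=1+\min\{\frac13,\frac{2V-2}M\}\le\frac43$. By Lemma 2 and $K-1\le2V-2$, the makespan is at most

$$\Big(\beta+\frac1{3q}\Big)\Big(1+\frac7q\Big)T_0\le\Big(\beta+\frac{10}q\Big)T_0\le(\beta+\varepsilon)\rho\,T^*.$$

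This completes the proof of (3).

For (4), put $\mu=1+\varepsilon+(2V-2)/M$. By (3), $T_{RPP}\le\mu\rho T^*$. If $\chi\ge1$, then $\rho\le1+\Phi$, and (4) follows.

If $\chi<1$, then $p_{max}<\Gamma$, and Lemma 5 applies with

$$C/\Gamma\le\max\{1+\chi,\ \chi\rho\}\le1+\max\{\chi,\Phi\},$$

where we used $\chi\rho=\chi+\Phi$. Using (1) and taking the better of the two candidates,

$$\frac{T_{RPP}}{T^*}\le\mu\big(1+\min\{\rho-1,\max\{\chi,\Phi\}\}\big).$$

Since $\min\{\rho-1,\chi\}\le\sqrt{\chi(\rho-1)}=\sqrt\Phi$, this proves (4). ∎

**Theorem 2.** *RPP runs in time $(MV/\varepsilon)^{O(1/\varepsilon^2)}$ times a polynomial in the input length.*

*Proof.* The family $\mathcal X$ has at most $((J+1)T+1)^{J+1}$ members. The family in line 3 has at most $(T+1)^q$ members. Both numbers are $(qMV)^{O(q^2)}$, so each call to JS meets the stated bound. PS and Lemma 5 take polynomial time.

The single-stage plan shows that $T_0\le M\Gamma+2\sum_l\alpha_l/b_{min}$. Hence the number of values of $B$, and their bit lengths, are polynomial in $q$ and the input length. ∎

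As in [1], a schedule lists every microbatch, so polynomial time allows polynomial dependence on $M$.

The factor $\rho$ can be reduced when the network has a simple structure. Suppose that the GPUs are divided into $c$ given classes, such as servers. Let $\rho'$ be the largest bandwidth ratio between two links that join the same pair of classes, where the two classes may coincide.

**Corollary 1.** *Bound (3) can be achieved with $\rho'$ in place of $\rho$, at an extra factor $V^{O(c)}$ in running time.*

*Proof.* In line 2, lower each link only to the minimum bandwidth for its pair of classes. Then $T_0\le\rho'T^*$. In JS, replace $v$ and $r$ by vectors that count GPUs from each class. These vectors and the layer indices determine all durations. The rest of the proof is unchanged. ∎

## V. Performance Comparison and Limits

### A. Comparison with SPP

The table compares the two guarantees. Our column omits the arbitrarily small $\varepsilon$.

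| Setting | SPP [1] | RPP |
|---|---|---|
| Uniform network | $2+\frac{4V-4}{M}$ | $\min\{\frac43,\,1+\frac{2V-2}M\}$ |
| Uniform network, fixed $M$ | $2+\frac{4V-4}{M}$ | $1$ |
| $\chi\ge1$, which includes all $L\le V$ | $R_{SPP}$ | at most $\frac43\rho\le\frac43(1+\Phi)$ |
| $\Phi\ge1$ | $R_{SPP}$ | at most $\frac12R_{SPP}$ |
| Every instance | $R_{SPP}$ | at most $0.61\,R_{SPP}$ |

The last row follows from (4) and the inequality $1+\sqrt\Phi\le\frac{1+\sqrt2}{2}(1+\Phi)$.

For example, the default simulated cluster of [1] has eight servers and $V=M=32$, so $R_{SPP}=5.875(1+\Phi)$. With the servers as classes, its bandwidth ranges give $\rho'\le4/3$. Corollary 1 then guarantees a ratio of at most $\frac43(\frac43+\varepsilon)$, or about 1.78.

### B. Hardness of Approximation

We use two known results. Deciding whether a graph is 3-colorable is NP-complete [15]. For every $\gamma>0$, it is NP-hard to approximate the maximum clique size of an $N$-vertex graph within a factor $N^{1-\gamma}$ [16].

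**Theorem 3.** *Fix $\gamma\in(0,1)$.*

*(a) For every fixed rational $\rho>1$, it is NP-hard to achieve ratio $\rho-\gamma$ on networks with bandwidth ratio $\rho$. This holds for every fixed $M$, and also for $M=V^2$.*

*(b) It is NP-hard to achieve ratio $V^{1-\gamma}$, even when $M=1$ and $\Phi\le1/V$.*

*Proof.* (a) Let $H$ be a graph with at least three vertices and at least one edge, and let $t$ be a large integer constant. Create $3t$ GPUs for each vertex. Links between GPUs of adjacent vertices have bandwidth 1, and all other links have bandwidth $\rho$. The DNN has three layers with $\alpha_l=1/2$. All computation times and all data sizes between layers equal $1/(10Mt)$.

Suppose that $H$ is 3-colorable. Choose a proper coloring with three nonempty classes, and place one layer on the GPUs of each class. Running all $10M$ operations one after another takes time at most $1/t$. Each AllReduce takes at most $1/\rho$. Hence $T^*\le1/\rho+1/t$.

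Suppose that $H$ is not 3-colorable. Any plan has at most three stages, so each vertex can be assigned to a stage that holds at least $t$ of its GPUs. Two adjacent vertices must be assigned to the same stage. That stage has at least $t$ GPUs and a link of bandwidth 1, so its AllReduce takes at least $1-1/t$. Hence $T^*\ge1-1/t$.

For large $t$, the ratio between the two bounds exceeds $\rho-\gamma$.

(b) Let $H$ be a graph on $V$ vertices, neither complete nor edgeless, with maximum clique size $\omega$. Its vertices are the GPUs. Edges have bandwidth $V^2$, and non-edges have bandwidth 1. Take $M=1$ and $L=V^4$ layers with

$$p^f_l=p^b_l=d^f_l=d^b_l=\frac1{2L},\qquad\alpha_l=\frac VL.$$

Then $\chi=V^{-3}$, so $\Phi\le1/V$.

Give one layer to each GPU outside a maximum clique, and put the remaining layers on the clique as one stage. This stage computes for at most $1/\omega$, and its AllReduce takes at most $2/V$. The other stages and the channels take at most $2V/L$ in total. Thus $T^*\le5/\omega$.

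Conversely, consider any plan and schedule with makespan $T\le1$. If a stage holds a fraction $\theta$ of the layers and its GPUs do not form a clique, then its AllReduce takes at least $\theta V$. Hence $\theta\le T/V$. There are at most $V/2$ such stages, so together they hold at most half of the layers.

The remaining layers are placed on cliques. If the largest of these cliques has $r$ GPUs, the single microbatch needs time at least $1/(2r)$. So the plan exhibits a clique of size $r\ge1/(2T)$. When $T>1$, a single vertex is already such a clique.

A planner with ratio $R$ therefore yields a clique of size at least $\omega/(10R)$. For $R=V^{1-\gamma}$ and large $V$, we have $10R\le V^{1-\gamma/2}$, and the result follows from [16]. ∎

Part (a) matches Theorem 1 for fixed $M$ and for $M\ge V^2$. In the latter case, the term $(2V-2)/M$ is below $\varepsilon$ unless $V\le2/\varepsilon$ and $M\le4/\varepsilon^2$. Those remaining instances are covered by the last assertion of Theorem 1, applied with accuracy $\varepsilon^2$.

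Part (b) shows that $\rho$ cannot be replaced by $1+\Phi$ in (3). It also shows that, at $M=1$, the linear dependence on $V$ in (4) cannot be reduced to any smaller power.

## VI. Conclusion

This paper improves the approximation ratio for synchronous pipeline planning from $(2+\frac{4V-4}M)(1+\Phi)$ to the smaller of the ratios in (3) and (4). Unless P = NP, the approximation threshold on networks with bandwidth ratio $\rho$ lies between $\rho$ and $\frac43\rho$, and it equals $\rho$ when $M$ is fixed or $M\ge V^2$. Whether $(1+\varepsilon)\rho$ is achievable for all $M$ remains open. The results are worst-case guarantees in the model of [1], which has no memory constraints, and the running time of RPP is a polynomial of high degree.
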